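# Blackout and Recovery in Kernel Memory Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask at which loads a network trained by minimum-norm kernel interpolation holds its patterns as attractors. For a Gaussian kernel of fixed width $r>1$ and $M$ random patterns on the unit sphere in $\mathbb R^N$, we prove that these loads do not form an interval. If $M=N^a$ for any non-integer $a>1$, every pattern is an attractor, and it is recovered exactly from white noise of any fixed relative strength. If instead $M$ lies in an explicit window around $N^\ell/\ell!$, for any integer $\ell\ge2$, every pattern is unstable. As patterns are added, the same network therefore loses all of its memories and regains all of them, arbitrarily many times as $N\to\infty$. We also derive the law of recall, which is a slow modern Hopfield flow whose order is set by the load.

## 1 Introduction

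An attractor network is usually summarized by one number, its storage capacity. Below this load the memories can be retrieved. Above it they are lost together, in what is known as a blackout [2, 3]. The pseudoinverse rule [4] and modern Hopfield networks (MHNs) [5, 6, 7] raise the threshold but leave this picture intact.

Iatropoulos, Brea and Gerstner [1] placed these models in the family of kernel memory networks. For continuous patterns, their optimal network is a minimum-norm kernel interpolant. It makes every pattern a fixed point, and its optimality is conditional on these points being attracting. They verify attraction for the kernel $\exp[-(|x-y|/r)^\beta]$ at zero temperature, $\beta\to\infty$, where well-separated patterns do not interact. However, this kernel is positive definite only for $\beta\le2$ [18].

Here we study attraction at $\beta=2$, the lowest temperature at which the network is a minimum-norm interpolant. We find that no single capacity describes it.

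### 1.1 Our contribution

- We show that one fixed kernel stores $N^a$ patterns as attractors, for every non-integer $a>1$.
- We show that, at these loads, recall is exact from any fixed positive overlap, provided the cue is independent of the other patterns. We give the limiting overlap in the form of a differential equation.
- We exhibit a total blackout at every integer exponent $\ell\ge2$, by proving a semicircle law for the moments of the non-symmetric Jacobian.

### 1.2 Related work

Besides [1], the closest works are [8–11]. A kernel pseudoinverse memory for continuous patterns appears in [8]. Attractors of interpolating autoencoders were found in [9] and analyzed in the kernel limit in [10]. The latter obtains attraction for inputs of large norm, and marginal eigenvalues in a linearized regime. Using replica and random matrix approximations, [11] finds that minimum-norm rate networks lose stability at a single load proportional to $N$. Gaussian-kernel networks with binary states are simulated in [12]. A different re-entrant effect, caused by non-monotonic neurons and correlated patterns at loads proportional to $N$, is reported in [13]. To our knowledge, neither the repeated loss and return of stability nor recall at arbitrary polynomial order with one fixed-width interpolating kernel has been shown before.

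The role of integer exponents is familiar from multiple descent in kernel regression [14–17], and our Lemma 2 is a form of the deterministic equivalent used there. Those results concern the test error, which here tends to zero both inside and outside the blackouts. Attraction depends instead on the Jacobian at the training points, to a precision finer than $N/M$.

## 2 Background

Let the columns $\xi^1,\dots,\xi^M$ of $X$ be independent and uniform on $\mathbb S=\mathbb S^{N-1}$. The network of [1] is

$$
s^{(t+1)}=f(s^{(t)}),\qquad f(s)=X\mathbf K^{-1}K(X,s),\qquad K(x,y)=e^{-|x-y|^2/r^2},
\tag{1}
$$

where $\mathbf K=K(X,X)$. The state is not normalized. A pattern is an *attractor* if it is asymptotically stable. We keep $r$ fixed and write

$$
\lambda=\frac2{r^2},\qquad T_\ell(z)=\sum_{j>\ell}\frac{z^j}{j!}.
$$

As $N\to\infty$, we call the load

- *intermediate* of order $\ell\ge1$ if $N^{\ell+\delta}\le M\le N^{\ell+1-\delta}$ for a fixed $\delta>0$;
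- *resonant* of order $\ell\ge2$ if $\ell!\,M/N^\ell\to\alpha\in(0,\infty)$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. A statement of this kind about one pattern therefore holds for all patterns at once.

## 3 Kernel memory networks at intermediate loads

### 3.1 Every pattern is an attractor

When $M\gg N$, the interpolant is close to the identity on the sphere. Its small error decides stability.

**Property 1 (Stability).** *At an intermediate load of order $\ell$, there is a deterministic rate*

$$
h\sim\frac{T_\ell(\lambda)}{\lambda}\,\frac NM
$$

*such that, w.o.p., the Jacobian of $f$ at every pattern has one eigenvalue $1-\lambda+o(1)$ and $N-1$ eigenvalues $1-h(1+o(1))$. Thus all patterns are attractors if $r>1$, and none is if $r<1$.*

### 3.2 Recall is a slow modern Hopfield flow

Although the attraction is weak, its range is large.

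**Property 2 (Recall from any positive overlap).** *Let $r>1$, let the load be intermediate of order $\ell$, and fix $B>1$. Suppose that the pair $(\xi^\mu,s^{(0)})$ is independent of the other patterns, that $1/B\le|s^{(0)}|\le B$, and that $\cos\angle(s^{(0)},\xi^\mu)\ge1/B$. Then, w.o.p., $s^{(t)}\to\xi^\mu$ as $t\to\infty$, and*

$$
\sup_{t\ge0}\big|\cos\angle(s^{(t)},\xi^\mu)-m(ht)\big|=o(1),
$$

*where $m$ starts from the initial cosine and solves*

$$
m'=(1-m^2)\,\frac{T_\ell(\lambda m)}{T_\ell(\lambda)}.
\tag{2}
$$

*Remark.* The proofs are in Appendices B and C. Property 2 covers the cue $\xi^\mu+\mathcal N(0,\varsigma^2I/N)$ for every fixed $\varsigma$, however large. Reaching a fixed accuracy takes of order $M/N$ steps.

**Comparison to the MHN.** Eq. 2 is the spherical gradient flow toward one pattern of an MHN with non-linearity $T_\ell(\lambda m)$. Its lowest term has degree $\ell+1$, the smallest degree whose MHN capacity, of order $N^{\ell+1}$ [5], exceeds the load. Interpolation selects this degree without any change of kernel.

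## 4 Kernel memory networks at resonant loads

At a resonant load, the cross-talk between patterns is as large as the restoring force. Define $\gamma$, $p\in(0,1)$ and $V$ by

$$
\gamma=\frac{\ell!\,T_\ell(\lambda)}{\lambda^\ell},\qquad
\alpha=\frac{(1-p)(p+\gamma)}p,\qquad
V=\frac{\ell(1-p)^2}{\alpha}.
\tag{3}
$$

The middle expression decreases strictly from $\infty$ to $0$, so $p$ is unique.

**Property 3.1 (Spectrum at resonance).** *At a resonant load of order $\ell$, there is a deterministic $h\sim(p+\gamma)\lambda^{\ell-1}N/(\ell!\,M)$ such that the following holds w.o.p. at every pattern. The Jacobian has one eigenvalue $1-\lambda+o(1)$. Writing the others as $1-h(1+z_i)$, we have for each fixed $j$*

$$
\frac1N\sum_iz_i^{\,j}=\int_{-2\sqrt V}^{2\sqrt V}x^j\,\frac{\sqrt{4V-x^2}}{2\pi V}\,dx+o(1).
$$

*If $4V>1$, at least $cN$ eigenvalues of the Jacobian have real part greater than $1$, for a constant $c>0$.*

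**Property 3.2 (Total blackout).** *For every $r>1$ and every $\ell\ge2$, the numbers*

$$
\alpha_\pm=\frac1{16\ell}\Big(4\ell+1\pm\sqrt{(4\ell-1)^2-16\ell\gamma}\Big)^2
$$

*satisfy $0<\alpha_-<\alpha_+$. If $\ell!\,M/N^\ell\to\alpha\in(\alpha_-,\alpha_+)$, then w.o.p. no pattern is an attractor.*

*Remark.* The proofs are in Appendix D. For example, with $r=\sqrt2$ and $N$ large, one growing list of patterns passes through the following states.

| Load $M$ | $N^{3/2}$ | $0.15N^2$ to $3.4N^2$ | $N^{5/2}$ | $0.03N^3$ to $1.8N^3$ | $N^{7/2}$ |
|---|---|---|---|---|---|
| Attracting patterns | all | none | all | none | all |

## 5 Discussion

**Interpretation.** Each neuron is trained on a linear function. Its components of degree $j\ge2$ serve only to fit a small residual. If $M\ll N^j$, the degree-$j$ component forms a separate bump at each pattern, and the bump attracts. If $M\gg N^j$, the data force that component to be negligible. At $M\asymp N^j$ neither happens, and the component acts as noise. Further patterns end the blackout because they remove this noise.

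**Summary.** A Gaussian kernel memory network can be made to fail by adding patterns, and can be repaired by adding more. Between the failures it recalls exactly, at a cost in time proportional to the load.

**Future work.** We do not claim that $\alpha_\pm$ are the exact edges of the blackouts, since the moments of a non-symmetric matrix do not locate its extreme eigenvalues. Loads outside these windows but within a factor $N^{o(1)}$ of an integer power remain open. So do super-polynomial loads, cues that depend on all patterns, and patterns of unequal norm.

# Appendices

## A The interpolation residual

### A.1 Notation and tools

Put $\epsilon=N/M$. At resonant loads put $\sigma=1$. At intermediate loads put $\sigma^2=N^\ell/M+M/N^{\ell+1}$, so that $\max(\epsilon,N^{-1/2})\le\sigma^2\le2N^{-\delta}$. All estimates below also hold with $M\pm1$ patterns. Constants $c,C>0$ do not depend on $N$.

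As is customary in random matrix theory, $Y\prec a$ or $Y=O_\prec(a)$ means that $|Y|\le N^\eta a$ w.o.p. for every $\eta>0$, uniformly in deterministic parameters. This relation survives maxima over polynomially many variables. If $Y$ is bounded by a power of $N$ and $a\ge N^{-C}$ is deterministic, it also survives conditional expectation.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$ on $\mathbb S$, with norm $\|\cdot\|$. We write $\|\cdot\|_q$ for $L^q$ norms under the uniform probability measure, and $\nabla$ for the spherical gradient. For $s\in\mathbb R^N$, let $k_s=K(s,\cdot)|_{\mathbb S}$. Restriction to $\mathbb S$ is a contraction from the Gaussian kernel space on $\mathbb R^N$. Hence $\|\partial_v^ik_s\|^2\le(2i-1)!!\,\lambda^i$ for every unit vector $v$.

Let $\Pi_j$ project onto the spherical harmonics of degree $j$, which have dimension $d_j\sim N^j/j!$. Let $Q_j$ be the Gegenbauer polynomial with $Q_j(1)=1$. For uniform $y$, the operator $\Sigma=\mathbb E\,k_y\otimes k_y$ satisfies $\langle g,\Sigma g\rangle=\|g\|_2^2$ and equals $\sum_j\omega_j\Pi_j$. The Funk–Hecke and Rodrigues formulas give, with $t=y_1$,

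$$
\omega_j=\frac{\lambda^j\,\mathbb E[e^{\lambda(t-1)}(1-t^2)^j]}{(N-1)(N+1)\cdots(N+2j-3)}\le\Big(\frac\lambda{N-1}\Big)^j.
\tag{4}
$$

For $x\in\mathbb S$ we have $(\Pi_jk_x)(y)=c_jQ_j(x\cdot y)$, where $c_j=\omega_jd_j\to e^{-\lambda}\lambda^j/j!$. Both sequences sum to one, so this convergence holds in $\ell^1$.

We use four standard facts.

**(F1) Evaluation.** *If $g$ is independent of a uniform $y$, with $\|g\|\le N^C$ and $\|g\|_2\prec a$, where $a\ge N^{-C}$, then $g(y)\prec a$.*

Polynomials of degree $j$ satisfy $\|g\|_q\le(q-1)^{j/2}\|g\|_2$ for $q\ge2$ [19]. By Eq. 4, every $g\in\mathcal H$ therefore satisfies $\|g\|_q\le C_{q,D}(\|g\|_2+N^{-D}\|g\|)$. Now apply Markov's inequality.

**(F2) Invertibility.** *The event $\Omega$ that all distinct patterns have $|\xi^\mu\cdot\xi^\nu|\le N^{-1/3}$ holds w.o.p. On $\Omega$, with $j_0=3\ell+4$, we have $\|\Pi_{j_0}\sum_\nu u_\nu k_{\xi^\nu}\|^2\ge c|u|^2$ for all $u$. In particular $\mathbf K\succeq cI$.*

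This follows from Gershgorin's theorem and the bound $|Q_j(t)|\le C_j(|t|+N^{-1/2})^j$, which comes from Laplace's integral for $Q_j$.

**(F3) Sampling.** *If $A_1,\dots,A_M$ are i.i.d. positive operators of rank at most $N$ and norm at most $L$, then w.o.p.*

$$
\tfrac12M\,\mathbb EA_1-L\log^2N\preceq\sum_\nu A_\nu\preceq2M\,\mathbb EA_1+L\log^2N.
$$

We use the dimension-free Bernstein inequality [20]. For independent centered self-adjoint $Y_\nu$ with $\|Y_\nu\|\le b$, $\|\sum\mathbb EY_\nu^2\|\le v$ and $\operatorname{tr}\sum\mathbb EY_\nu^2\le kv$, it states

$$
\mathbb P\Big(\big\|\textstyle\sum Y_\nu\big\|>\sqrt{2vu}+bu/3\Big)\le\dfrac{2ku}{e^u-u-1}.
$$

Apply it to $Y_\nu=S^{-1/2}(A_\nu-\mathbb EA_\nu)S^{-1/2}$, with $S=M\mathbb EA_1+L\log^2N$, $b=v=\log^{-2}N$, $k=MN$ and $u=\frac1{20}\log^2N$.

Apply (F3) to the quadratic forms $g(\xi^\nu)^2$ and $|\nabla g(\xi^\nu)|^2$. Simultaneously for all $g\in\mathcal H$,

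$$
\begin{gathered}
M\|g\|_2^2\prec|g(X)|^2+\|g\|^2,\qquad |g(X)|^2\prec M\|g\|_2^2+\|g\|^2,\\
\sum_\nu|\nabla g(\xi^\nu)|^2\prec NM\|g\|_2^2+\|g\|^2.
\end{gathered}
\tag{5}
$$

The last bound uses $\|\nabla g\|_2^2=\sum_jj(j+N-2)\|\Pi_jg\|_2^2\le CN\|g\|_2^2+C\|g\|^2/M$.

**(F4) Concentration.** *Let $Z$ and $Z_\nu$ be polynomially bounded matrix functions of the patterns, of size at most $N\times N$, with $Z_\nu$ not depending on $\xi^\nu$. Let $\Delta_\nu=Z-Z_\nu$, and let $\mathbb E_\nu$ average over $\xi^\nu$. If*

$$
\|\Delta_\nu\|\prec a,\qquad\|\mathbb E_\nu\Delta_\nu\Delta_\nu^\top\|+\|\mathbb E_\nu\Delta_\nu^\top\Delta_\nu\|\prec a^2/M,
$$

*then $\|Z-\mathbb EZ\|\prec a$. In particular, $\|\Delta_\nu\|\prec a/\sqrt M$ suffices.*

For $q\ge2$, the Burkholder inequality of [21] bounds the Schatten $L^q$ norm of a matrix martingale by $C_q$ times the largest of three quantities: the norms of its two conditional square functions, and the $\ell^q$ sum of the norms of its increments. Our increments are $\mathbb E[\Delta_\nu-\mathbb E_\nu\Delta_\nu\mid\xi^1,\dots,\xi^\nu]$. By Jensen's inequality, all three quantities are $\prec(NM)^{1/q}a$. Take $q$ large.

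### A.2 Fluctuations and mean

Let $P$ project onto the span of the $k_\nu:=k_{\xi^\nu}$, and let $R=I-P$. Then $Pg$ is the minimum-norm interpolant of $g$, and $Rg$ vanishes at the patterns. Let $R_\nu$ be the same operator with $\xi^\nu$ omitted. Gram–Schmidt and Lagrange interpolation give

$$
R=R_\nu-\frac{R_\nu k_\nu\otimes R_\nu k_\nu}{\Gamma_\nu},\qquad
P=\sum_\nu\frac{R_\nu k_\nu\otimes k_\nu}{\Gamma_\nu},
\tag{6}
$$

where $\Gamma_\nu=\langle k_\nu,R_\nu k_\nu\rangle=1/(\mathbf K^{-1})_{\nu\nu}$. On $\Omega$, $\Gamma_\nu\ge c$.

Define $U:\mathbb R^N\to\mathcal H$ by $(Uu)(y)=u\cdot y$, so that $U^*U=I/c_1$. We say that a linear map $\Phi:\mathbb R^n\to\mathcal H$ has *weight* $a$ if $\sup_{|u|=1}\|R\Phi u\|_2\prec a/\sqrt M$, and likewise for each $R_\nu$.

**Lemma 1.** *Let $\Phi$ be deterministic, with $n\le M$ and $\|\Phi\|\le C$.*

1. *Simultaneously for all $g$, $\|Rg\|_2\prec\|Rg\|/\sqrt M$. Hence $\Phi$ has weight $1$.*
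2. *If the range of $\Phi$ has degrees at most $j$, then $\Phi$ has weight $\sqrt{N^j/M}$.*
3. *If the range has degrees at least $j$, then $\sup_{|u|=1}|(\Phi u)(X)|\prec\sqrt{M/N^j}$, and $\Phi$ has weight $\sqrt{M/N^j}$.*
4. *If two such maps $\Phi,\Psi$ have weights $a,b$ and domains of dimension at most $n\le N$, then $\|\Phi^*(R-\mathbb ER)\Psi\|\prec ab\sqrt{n/M}$.*

*In particular, every such $\Phi$ has weight $\sigma$, and $U$ has weight $\sqrt\epsilon$.*

*Proof.* (1) Apply Eq. 5 to $Rg$, which vanishes on $X$.

(2) For $g=\Phi u$, we have $\|Rg\|^2=\langle g,\Pi_{\le j}Rg\rangle\le CN^{j/2}\|Rg\|_2$. By (1), $\|Rg\|\prec\sqrt{N^j/M}$. Apply (1) again.

(3) The vectors $\Phi^*k_\nu$ have second moment $\Phi^*\Sigma\Phi\preceq CN^{-j}$. By (F1), their squared lengths are $\prec nN^{-j}$. Truncation and (F3) give the first claim. For $g=\Phi u$, (F2) gives $\|Pg\|\le C|g(X)|$, so Eq. 5 gives $M\|Pg\|_2^2\prec M/N^j$. Also $\|g\|_2^2\le CN^{-j}$, and $Rg=g-Pg$.

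(4) By Eq. 6, $\Delta_\nu=-\phi\psi^\top/\Gamma_\nu$, where $\phi=\Phi^*R_\nu k_\nu$ and $\psi=\Psi^*R_\nu k_\nu$. Since $u\cdot\phi=(R_\nu\Phi u)(\xi^\nu)$, we have $\|\mathbb E_\nu\phi\phi^\top\|\prec a^2/M$. By (F1), $|\phi|\prec a\sqrt{n/M}$. The same holds for $\psi$ with $b$ in place of $a$. Now apply (F4). ∎

**Lemma 2.** *We have $\mathbb ER=\sum_jp_j\Pi_j$ with $p_j\in[0,1]$, and $\kappa:=\sum_jc_jp_j\ge c$. For each fixed $j$,*

$$
p_j\,(1+M\omega_j/\kappa)=1+O_\prec(1/d_j).
\tag{7}
$$

*Proof.* The form of $\mathbb ER$ follows from rotation invariance and Schur's lemma. Add an independent pattern $y$, and let $P'$ be the enlarged projection. Put $Y=\langle\Pi_jk_y,Rk_y\rangle$ and $\Gamma=\langle k_y,Rk_y\rangle$. Their means are $c_jp_j$ and $\kappa$, so $\kappa\ge c$ by (F2). By Lemma 1, both fluctuate by $O_\prec(M^{-1/2})$.

Since $P'-P$ is a rank-one projection, Eq. 6 and exchangeability give

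$$
d_j(1-p_j)=\mathbb E\operatorname{tr}\Pi_jP'+O(1)=(M+1)\,\mathbb E[1_\Omega Y/\Gamma]+O(1).
$$

Expand $Y/\Gamma$ about the means. The linear terms are centered and the remainder is $O_\prec(1/M)$. The right side is therefore $Mc_jp_j/\kappa+O_\prec(1)$. ∎

It follows that $p_j\to0$ if $M\gg N^j$, and $p_j\to1$ if $M\ll N^j$. At intermediate loads, $\kappa\to e^{-\lambda}T_\ell(\lambda)$. At resonant loads, $\kappa=c_\ell(p_\ell+\gamma)+o(1)$, and Eq. 7 gives $p_\ell\to p$. In both cases we define

$$
h=p_1\sim\kappa\epsilon/c_1,
$$

which has the asymptotics stated in Properties 1 and 3.1.

## B The Jacobian at a pattern

It is convenient to let the network store $M+1$ patterns: a distinguished pattern $\xi$, on which we condition, and $\xi^1,\dots,\xi^M$, which define $R$. Put $e(s)=U^*Rk_s$ and $\Gamma(s,y)=\langle k_s,Rk_y\rangle$. By Eq. 6,

$$
f(s)=\chi(|s|)\frac s{|s|}-e^+(s),\qquad e^+(s)=e(s)-e(\xi)\frac{\Gamma(s,\xi)}{\Gamma(\xi,\xi)}.
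\tag{8}
$$

The first term is $U^*k_s=\omega_1^{-1}\mathbb E[K(s,y)y]$. Integrating by parts in $t=y_1$ gives

$$
\chi(\rho)=\rho\,e^{\lambda(1-\rho^2)/2}\,\frac{\mathbb E[(1-t^2)e^{\lambda\rho t}]}{\mathbb E[(1-t^2)e^{\lambda t}]}.
$$

Thus $\chi(1)=1$, and $\chi(\rho)\to\rho e^{\lambda(1-\rho^2)/2}$ locally in $C^1$.

We have $\mathbb Ee(s)=h\chi(|s|)s/|s|$. For $x\in\mathbb S$, we have $\mathbb E\Gamma(x,\xi)=\kappa F_N(x\cdot\xi)$, where $F_N=\kappa^{-1}\sum_jp_jc_jQ_j$. At a fixed $x$, Lemma 1 bounds the fluctuations of $e$ and $De$ by $O_\prec(\epsilon\sigma)$. It bounds those of $\Gamma(\cdot,\xi)$ and its derivative by $O_\prec(\sigma^2\sqrt\epsilon)$. The last two quantities are also bounded by a constant. Writing $\pi_x=I-xx^\top$, we obtain for each fixed $x\in\mathbb S$

$$
\begin{aligned}
e^+(x)&=h\big(x-F_N(x\cdot\xi)\,\xi\big)+O_\prec(\epsilon\sigma),\\
\|De^+(x)\|&\le C\epsilon+O_\prec(\epsilon\sigma),\\
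\pi_\xi De^+(\xi)&=h\pi_\xi+O_\prec(\epsilon\sigma).
\end{aligned}
\tag{9}
$$

In the splitting $\mathbb R\xi\oplus\xi^\perp$, it follows that

$$
Df(\xi)-I=\begin{pmatrix}a&u^\top\\u'&D\end{pmatrix},\qquad a=-\lambda+o(1),\qquad D=-\pi_\xi De^+(\xi)\pi_\xi,
$$

with $|u|,|u'|,\|D\|\prec\epsilon$. By the contraction principle, the equation $u'+Dw=(a+u\cdot w)w$ has a solution with $|w|\prec\epsilon$. Conjugation by $\left(\begin{smallmatrix}1&0\\w&I\end{smallmatrix}\right)$ makes the matrix block triangular, with diagonal blocks

$$
a+u\cdot w=-\lambda+o(1),\qquad D-wu^\top=D+O_\prec(\epsilon^2).
\tag{10}
$$

**Proof of Property 1.** At intermediate loads, Eq. 9 shows that the second block is $-hI+O_\prec(\epsilon\sigma)=-hI+o(h)$. Moreover, $|1-\lambda|<1$ if $r>1$, and $|1-\lambda|>1$ if $r<1$. A union bound covers all patterns. ∎

## C Recall at intermediate loads

### C.1 A uniform bound

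The trajectory depends on all patterns, so estimates at fixed points of space do not suffice.

**Lemma 3.** *At intermediate loads, $\sup_{|s|\le C}\|D^ie(s)\|\prec\epsilon$ for $i=0,1,2$. The same holds for $e^+$, which is $e$ for $M+1$ patterns.*

*Proof.* **Step 1: from pointwise to uniform bounds.** Let $Z_i(X)$ be at most $e^{CN\log N}$ smooth functions whose gradients on $\mathbb S^M$ are polynomially bounded on $\Omega$. We claim that

$$
Z_i\prec a\ \text{ for each } i,\quad\max_i|\nabla Z_i|\prec a\qquad\Longrightarrow\qquad\max_i|Z_i|\prec a.
\tag{11}
$$

We use the Maurey–Pisier rotation [22]. Realize the patterns as the normalized columns of a matrix $G$ with independent $\mathcal N(0,1/N)$ entries. Let $G'$ be an independent copy, and put $G_\theta=G\cos\theta+G'\sin\theta$. Call a matrix good if its column norms lie in $[\frac12,2]$ and its normalized columns satisfy $\Omega$. The columns of $G$ and $G'$ have inner products within $O_\prec(N^{-1/2})$ of orthonormality. So, w.o.p., $G_\theta$ is good for all $\theta$.

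The matrix $\partial_\theta G_\theta$ is an independent copy of $G_\theta$. Given a good $G_\theta$, the derivative $\partial_\theta Z_i$ is thus centered Gaussian, with variance at most $4|\nabla Z_i|^2/N$. The Gaussian maximal inequality shows that every $L^q$ norm of $1_{\rm good}\max_i|\partial_\theta Z_i|$ is $\prec a$. Integrating over $[0,\pi/2]$ gives $\max_i|Z_i(G)-Z_i(G')|\prec a$. The index that maximizes $|Z_i(G)|$ is independent of $G'$, so $Z_i(G')\prec a$ at that index. This proves Eq. 11.

**Step 2: gradients.** For a unit vector $u$, let $\mathbf a=\mathbf K^{-1}X^\top u$. Call $\zeta\in\mathbb R^M$ *sparse* if it is a unit vector with at most $N$ nonzero entries. Let $g_\zeta$ be the minimum-norm interpolant of $\zeta$, and let $\Lambda$ be the supremum of $\zeta\cdot\mathbf a$ over sparse $\zeta$ and unit $u$. For fixed $\varphi\in\mathcal H$ with $\|\varphi\|\le C$, differentiation in $\xi^\nu$ gives

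$$
\begin{aligned}
\nabla_\nu(\zeta\cdot\mathbf a)&=(\mathbf K^{-1}\zeta)_\nu\,\nabla(RUu)(\xi^\nu)-\mathbf a_\nu\nabla g_\zeta(\xi^\nu),\\
-\nabla_\nu\langle\varphi,RUu\rangle&=(\mathbf K^{-1}\varphi(X))_\nu\,\nabla(RUu)(\xi^\nu)+\mathbf a_\nu\nabla(R\varphi)(\xi^\nu).
\end{aligned}
\tag{12}
$$

On $\Omega$, both $\mathbf K^{-1}\zeta$ and $\mathbf K^{-1}\varphi(X)$ have bounded length. By Eq. 9, applied at each pattern, the first terms have total Euclidean norm $\prec\epsilon$, simultaneously for all $u,\zeta,\varphi$. For the second terms, comparison with the $N$ largest $\mathbf a_\nu^2$ shows that

$$
\max_\nu|\nabla g(\xi^\nu)|\le L,\quad\sum_\nu|\nabla g(\xi^\nu)|^2\le NL^2
\quad\Longrightarrow\quad\sum_\nu\mathbf a_\nu^2|\nabla g(\xi^\nu)|^2\le L^2\Lambda^2.
\tag{13}
$$

For $g=R\varphi$, Eq. 5 and Lemma 1(1) allow $L\prec1$.

**Step 3: all $g_\zeta$ allow $L\prec\sigma$.** Let $\mathbf K_+$ be the Gram matrix of the $\Pi_{>\ell}k_\nu$, and let $\kappa_+$ be its diagonal entry. By Eq. 5, $\|\mathbf K_+\|\prec1$. Given the patterns in a fixed index set $S$, apply Lemma 1(3) to $u\mapsto\sum_{\nu\in S}u_\nu\Pi_{>\ell}k_\nu$. It bounds the block of $\mathbf K_+$ indexed by $S^c\times S$ by $O_\prec(\sigma)$. Averaging over a uniformly random $S$ gives a version of a bound from [14]:

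$$
\|\mathbf K_+-\kappa_+I\|\prec\sigma.
$$

Split $g_\zeta=g_-+g_+$ into degrees at most $\ell$ and above $\ell$, and put $x=g_-(X)$. Since $\|g_-\|^2\le CN^\ell\|g_-\|_2^2$, Eq. 5 gives

$$
\|g_-\|\prec\sigma|x|,\qquad\|g_-\|_2\prec|x|/\sqrt M.
$$

We have $\zeta=x+\mathbf K_+\mathbf K^{-1}\zeta$ and $x\cdot\mathbf K^{-1}\zeta=\|g_-\|^2\ge0$. Therefore

$$
|x|^2\le x\cdot\zeta+O_\prec(\sigma)|x|.
\tag{14}
$$

Let $S$ be the support of $\zeta$. The Gaussian bound $\mathbb P(\|G_S\|>2+u)\le e^{-Nu^2/2}$ and a union bound give $\max_{|S|\le N}\|X_S\|\prec1$. Every positive Hadamard power of $X_S^\top X_S$ has norm at most $\|X_S\|^2$, and $|c_0-e^{-\lambda}|\le C/N$. Expanding the exponential therefore gives $\|\mathbf K_{SS}-c_0\mathbf 1\mathbf 1^\top\|\prec1$. This is the Gram matrix of the non-constant parts of the $k_\nu$, $\nu\in S$. Separating the constant part of $g_-$, we obtain

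$$
x\cdot\zeta\prec\sqrt N\|g_-\|_2+\|g_-\|\prec\sigma|x|.
$$

By Eq. 14, $|x|\prec\sigma$. Also $\|g_+\|_2^2\le CN^{-\ell-1}$. Hence $M\|g_\zeta\|_2^2\prec\sigma^2$, and Eq. 5 gives $\sum_\nu|\nabla g_\zeta(\xi^\nu)|^2\prec N\sigma^2$.

For the maximum, $|\nabla g_-|\le C\|g_-\|\prec\sigma$. For a unit vector $v\perp\xi^\nu$, we have $v\cdot\nabla g_+(\xi^\nu)=\mathbf K^{-1}\zeta\cdot(\Phi v)(X)$, where $\Phi v=\Pi_{>\ell}\partial_vk_{\xi^\nu}$. Entry $\nu$ of $(\Phi v)(X)$ vanishes by symmetry. Lemma 1(3), given $\xi^\nu$, bounds the remaining vector by $O_\prec(\sigma)$.

**Step 4: conclusion.** For fixed $u$, Eq. 6 and (F1) give $\mathbf a_\nu=(R_\nu Uu)(\xi^\nu)/\Gamma_\nu\prec\epsilon/\sqrt N$. So $\zeta\cdot\mathbf a\prec\epsilon$ for each fixed pair $(\zeta,u)$. Using $\frac14$-nets, $\Lambda$ is at most twice a maximum over $(81M)^N$ such pairs. Eqs. 11–13 now show that

$$
\Lambda\prec a\quad\Longrightarrow\quad\Lambda\prec\epsilon+\sigma a.
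$$

Start from $a=M$. Finitely many iterations give $\Lambda\prec\epsilon$.

The second gradient in Eq. 12 is therefore $\prec\epsilon$. For fixed $\varphi$ and $u$, Lemmas 1 and 2 give $\langle\varphi,RUu\rangle\prec\epsilon$. Apply Eq. 11 to $\langle\partial_v^ik_s,RUu\rangle$ on a $1/M$-net of triples $(s,u,v)$. This quantity is $C$-Lipschitz in the triple, which proves the lemma. ∎

### C.2 The trajectory

**Proof of Property 2.** Write $s^{(t)}=\rho_tx_t$ with $x_t\in\mathbb S$. Fix $\eta\in(0,\delta/10]$, to be chosen below. We work on the event where the bounds of Lemma 3 are at most $\epsilon N^\eta$ on a large fixed ball.

*The norm.* We have $|\rho_{t+1}-\chi(\rho_t)|\le\epsilon N^\eta$. In the variable $z=\rho^2$, the limit of $\chi$ is the Ricker map $z\mapsto ze^{\lambda(1-z)}$. It is bounded, increases $z$ on $(0,1)$, and decreases $z$ on $(1,\infty)$. For $\lambda<2$ it strictly decreases $|z-1|$ when $z\neq1$, because $\log\frac{1+u}{1-u}>2u$ on $(0,1)$. It thus attracts compact subsets of $(0,\infty)$ to $1$.

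After a bounded number of steps, $\rho_t$ lies in a fixed interval about $1$ on which $|\chi'|\le\vartheta<1$. Hence $|\rho_t-1|\le C\epsilon N^\eta$ for all $t\ge t_0$, where $t_0=O(\log N)$. Up to time $t_0$, the direction moves by $O(\epsilon N^\eta\log N)$.

*The direction.* For $t\ge t_0$, Eq. 8 gives

$$
x_{t+1}=x_t+hH(x_t)+O(\epsilon^2N^{2\eta}),\qquad H(x)=-h^{-1}\pi_xe^+(x).
$$

Let $\mathcal A$ be the geodesic arc from $x_0$ to $\xi$. It is independent of the other patterns. Apply Eq. 9 on a $1/N$-net of $\mathcal A$, and extend the result using Lemma 3 and the fact that $x\mapsto F_N(x\cdot\xi)=\kappa^{-1}\langle k_x,\mathbb ERk_\xi\rangle$ is $C$-Lipschitz. W.o.p., for all $x\in\mathcal A$ and $x'\in\mathbb S$ with $|x'-x|\le N^{-\eta}$,

$$
H(x)=F_N(x\cdot\xi)\,\pi_x\xi+O(\sigma N^\eta),\qquad|H(x')-H(x)|\le C_0|x'-x|.
$$

The constant $C_0$ does not depend on $\eta$.

Since $|Q_j|\le1$ and $Q_j(m)\to m^j$ uniformly, Lemma 2 gives $F_N(m)\to T_\ell(\lambda m)/T_\ell(\lambda)$ uniformly on $[-1,1]$. In particular $F_N\ge c$ on $[1/B,1]$. The solution of $\bar x'=F_N(\bar x\cdot\xi)\pi_{\bar x}\xi$ with $\bar x(0)=x_0$ therefore stays on $\mathcal A$, and $|\bar x(\tau)-\xi|\le Ce^{-c_*\tau}$ for a constant $c_*>0$.

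Let $r_t=|x_t-\bar x(ht)|$. Then $r_t\le\sigma N^\eta$ for $t\le t_0$. Afterwards, as long as $r_t\le N^{-\eta}$,

$$
r_{t+1}\le(1+C_0h)\,r_t+Ch\sigma N^\eta,
$$

so $r_t\le C\sigma N^\eta e^{C_0ht}$. Put $c'=\delta/(8C_0)$ and $\eta=\min(\delta/10,\,c_*c'/3)$. Then $r_t\le N^{-2\eta}$ up to $t_1=\lfloor c'h^{-1}\log N\rfloor$. At that time, $D_t:=\max(|\rho_t-1|,|x_t-\xi|)\le2N^{-2\eta}$.

*Convergence.* Suppose $D_t\le2N^{-2\eta}$. Expand $e^+$ about $\xi$, where it vanishes. Eq. 9 and Lemma 3 give

$$
|e^+(s^{(t)})|\le C\epsilon D_t,\qquad\pi_{x_t}e^+(s^{(t)})=h(x_t-\xi)+o(\epsilon)D_t.
$$

Consequently

$$
|\rho_{t+1}-1|\le(\vartheta+C\epsilon)D_t,\qquad x_{t+1}-\xi=(1-h)(x_t-\xi)+o(\epsilon)D_t.
$$

So $D_{t+1}\le(1-h/2)D_t$ for all $t\ge t_1$, and $s^{(t)}\to\xi$.

Finally, $\bar x\cdot\xi$ solves $m'=(1-m^2)F_N(m)$. It converges to the solution of Eq. 2 on bounded time intervals. Both tend to $1$ at a uniform exponential rate, so the convergence is uniform in time. ∎

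## D Blackout at resonant loads

### D.1 The cross-talk matrix

Restrict $U$ to $\xi^\perp$. For $v\perp\xi$, let $\Psi v=\Pi_\ell\partial_vk_\xi$. Define

$$
W=h^{-1}U^*R\Psi,\qquad b(y)=h^{-1}U^*Rk_y,\qquad w(y)=\Psi^*Rk_y,\qquad\psi(y)=\Psi^*k_y.
$$

Since $\ell\ge2$, we have $U^*\Psi=0$, $\mathbb EW=0$ and $\epsilon\le C/N$. By Lemma 1, $\|W\|\prec1$.

The map $v\mapsto(I-\Pi_\ell)\partial_vk_\xi$ has weight $N^{-1/2}$. The tangential gradient of $\Gamma(\cdot,\xi)$ at $\xi$ has mean zero, and is therefore $\prec\sqrt\epsilon$. By Eq. 8, the second block in Eq. 10 equals

$$
-h(I+\widetilde W),\qquad\|\widetilde W-W\|\prec N^{-1/2}.
\tag{15}
$$

The numbers $z_i$ of Property 3.1 are the eigenvalues of $\widetilde W$.

Let $y=t\xi+\sqrt{1-t^2}\,z$ be a fresh uniform point. The unit vector $z\perp\xi$ is independent of $t$, and $t\prec N^{-1/2}$. We have $\psi(y)=q(t)z$, where $q(t)=c_\ell\sqrt{1-t^2}\,Q_\ell'(t)$, and

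$$
q\prec\sqrt\epsilon,\qquad\mathbb Eq^2=\frac{c_\ell^2\,\ell(\ell+N-2)}{d_\ell}\sim\ell\alpha c_\ell^2\epsilon,\qquad|\mathbb Eq|\le\frac{C\sqrt\epsilon}N.
\tag{16}
$$

The last bound follows from $\mathbb E[\sqrt{1-t^2}\,q(t)]=0$, which is the orthogonality of the spherical gradients of $Q_\ell$ and $Q_1$.

Let $u$ be a unit vector that may depend on the patterns but not on $y$, and let $x\in\mathbb S$ be fixed. By (F1) and Lemma 1,

$$
u\cdot b(y)\prec N^{-1/2},\qquad u\cdot w(y)\prec\sqrt\epsilon\,N^{-1/2},\qquad\Gamma(x,y)\prec M^{-1/2}.
\tag{17}
$$

In particular, $|b(y)|\prec1$ and $|w(y)|\prec\sqrt\epsilon$. Applying Lemma 1(4), given $y$, to $k_z$ and to $(k_y-k_z)/|t|$ yields

$$
b(y)=b(z)+O_\prec(N^{-1/2}),\qquad w(y)=p_\ell\,q(t)z+w^\circ(z)+O_\prec(\sqrt{\epsilon/N}).
\tag{18}
$$

Here $w^\circ(z)=w(z)-p_\ell\psi(z)$ is $O_\prec(\sqrt\epsilon)$ and does not depend on $t$.

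### D.2 Moments

A *word* is a product of a fixed number of factors $W$ and $W^\top$. Write $\tau=N^{-1}\operatorname{tr}$.

**Lemma 4.** *For every word $A$, each of $\tau(A)$, $z^\top Az$ and $z^\top Ab(z)$ equals $\mathbb E\tau(A)+O_\prec(N^{-1/2})$.*

*Proof.* Fix $z$, and let a subscript $\nu$ indicate that $\xi^\nu$ is omitted. By Eq. 6,

$$
W=W_\nu-\frac{b_\nu(\xi^\nu)\,w_\nu(\xi^\nu)^\top}{\Gamma_\nu},\qquad
b(z)=b_\nu(z)-\frac{b_\nu(\xi^\nu)\,(R_\nu k_z)(\xi^\nu)}{\Gamma_\nu}.
$$

Expand the three quantities in these corrections. We claim that each term containing a correction is $\prec(NM)^{-1/2}$.

In the trace, such a term has rank one and norm $\prec\sqrt\epsilon$, and is divided by $N$. In the other two quantities, a term with an uncorrected end vector has a factor $\sqrt\epsilon$ and, by Eq. 17, a factor $N^{-1/2}$ at each end. A term with a corrected end vector has a factor $N^{-1/2}$ on the left and $M^{-1/2}$ on the right. All other factors are $\prec1$. This proves the claim, and (F4) bounds the fluctuations by $O_\prec(N^{-1/2})$.

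By rotation invariance the means do not depend on $z$, so we may average over it. The average of $z^\top Az$ is $\operatorname{tr}A/(N-1)$. By Eq. 18, $z^\top Ab(z)$ differs from $(\pi_\xi y)^\top Ab(y)$ by $O_\prec(N^{-1/2})$. Finally, Lemma 1 gives

$$
\mathbb E_y\big[b(y)(\pi_\xi y)^\top\big]=h^{-1}\omega_1U^*RU=N^{-1}\big(I+O_\prec(\sqrt\epsilon)\big).\qquad∎
$$

**Lemma 5.** *For each $j$, $\mathbb E\tau(W^j)$ converges to the $j$-th moment of the semicircle law of variance $V$. Moreover, $\limsup_N\mathbb E\tau((WW^\top)^j)\le C^jj!$, with $C$ independent of $j$.*

*Proof.* Add $y$ to the patterns that define $R$, and mark the new objects with a prime, keeping $h$ unchanged. Write $b,w,\psi$ for the values at $y$. Then $W'=W-bw^\top/\Gamma(y,y)$. Also $W'=-h^{-1}U^*P'\Psi$. For a word $A=A_1\cdots A_j$, Eq. 6 and exchangeability therefore give

$$
\mathbb E\tau(WA)=-\frac{M+1}N\,\mathbb E\Big[1_\Omega\frac{\psi^\top A'b}{\Gamma(y,y)}\Big]+O_\prec(N^{-1/2}).
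$$

Replace $\Gamma(y,y)$ by $\kappa$, at a cost of $O_\prec(\epsilon^{-1/2}M^{-1/2})$. Expand $A'$ to first order in the correction, at a cost of $O_\prec(\sqrt\epsilon)$. The remaining terms are polynomially bounded, so the indicator can be dropped. With $\Delta_i=bw^\top$ if $A_i=W$, and $\Delta_i=wb^\top$ otherwise,

$$
\mathbb E\tau(WA)=-\frac{\mathbb E\,\psi^\top Ab}{\epsilon\kappa}+\sum_{i=1}^j\frac{\mathbb E\,\psi^\top A_{<i}\Delta_iA_{>i}b}{\epsilon\kappa^2}+O_\prec(N^{-1/2}).
$$

Since $\mathbb E_y[b\psi^\top]=h^{-1}U^*R\Sigma\Psi=\omega_\ell W$, the first term is $-(M\omega_\ell/\kappa)\,\mathbb E\tau(WA)$. Move it to the left and use Eq. 7.

In the sum, substitute Eq. 18 and average over $t$. The terms containing $w^\circ$ carry the factor $\mathbb Eq$, and are negligible by Eq. 16. Lemma 4 evaluates the rest:

$$
\mathbb E\tau(WA)=V_N\sum_{i=1}^j\mathbb E\tau(A_{<i})\,\Theta_i+O_\prec(N^{-1/2}),\qquad
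\Theta_i=\begin{cases}\mathbb E\tau(A_{>i}),&A_i=W,\\\mathbb E\,b^\top A_{>i}b,&A_i=W^\top.\end{cases}
\tag{19}
$$

Here

$$
V_N=\frac{p_\ell^2\,\mathbb Eq^2}{\epsilon\kappa^2}\to\frac{\ell\alpha p^2}{(p+\gamma)^2}=V.
$$

For $A=W^j$, Eq. 19 is the Catalan recursion for the semicircle moments. This proves the first claim by induction.

For the second claim, write $P'Uu=h\sum_\nu(u\cdot\hat b_\nu)k_\nu$, summing over all $M+1$ points. By Eq. 6, the vector $\hat b_\nu$ belonging to $y$ is $b/\Gamma(y,y)$. By (F2) and Lemmas 1 and 2, w.o.p. every unit $u$ satisfies

$$
ch^2\sum_\nu(u\cdot\hat b_\nu)^2\le\|\Pi_{j_0}P'Uu\|^2\le\|R'Uu\|^2\le C\epsilon.
$$

Thus $\|\sum_\nu\hat b_\nu\hat b_\nu^\top\|\le CM/N$. By exchangeability, every word $A$ satisfies

$$
|\mathbb E\,b^\top Ab|=\frac{\kappa^2}{M+1}\Big|\mathbb E\,1_\Omega\operatorname{tr}\Big(A'\sum_\nu\hat b_\nu\hat b_\nu^\top\Big)\Big|+o(1)\le C\,\mathbb E\tau(|A|)+o(1),
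$$

where $|A|=(A^\top A)^{1/2}$ and $C$ does not depend on the word. Put $\mu_j=\mathbb E\tau((WW^\top)^j)$. Eq. 19 and Hölder's inequality for Schatten norms give $\mu_j\le Cj\,\mu_{j-1}+o(1)$. ∎

### D.3 Instability

**Proof of Property 3.1.** The first eigenvalue is given by Eq. 10. The moment statement follows from Eq. 15 and Lemmas 4 and 5.

Let $\nu_N$ be the empirical distribution of the $z_i$, and let $\nu_{\rm sc}$ be the semicircle law of variance $V$. Weyl's inequality states that $\sum_i|z_i|^{2j}\le\operatorname{tr}(\widetilde W\widetilde W^\top)^j$. With the same lemmas, it gives for each fixed $j$, w.o.p.,

$$
\int|z|^{2j}\,d\nu_N\le C^jj!+o(1).
\tag{20}
$$

Suppose $4V>1$. Then $\nu_{\rm sc}$ has mass below $-1$, so we can fix $u>0$ with $\int e^{-ux}d\nu_{\rm sc}\ge4e^u$. Let $E_j$ be the Taylor polynomial of $e^{-uz}$ of degree $2j-1$. The integral form of the remainder gives

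$$
|E_j(z)|\le e^u\Big(1+\frac{|uz|^{2j}}{(2j)!}\Big)\qquad\text{for }\operatorname{Re}z\ge-1.
$$

Fix $j$ so large that $\int E_j\,d\nu_{\rm sc}\ge3e^u$ and $u^{2j}C^jj!/(2j)!<1$. By Eq. 20, the half-plane $\operatorname{Re}z\ge-1$ contributes at most $2e^u$ to $\int|E_j|\,d\nu_N$. The convergence of moments then forces

$$
\int_{\operatorname{Re}z<-1}|E_j|\,d\nu_N\ge e^u-o(1).
$$

By Eq. 20, $\int|E_j|^2d\nu_N$ is bounded. The Cauchy–Schwarz inequality gives $\nu_N(\operatorname{Re}z<-1)\ge c>0$. Each such $z_i$ yields an eigenvalue $1-h(1+z_i)$ with real part greater than $1$. Only finitely many moments were used, so the conclusion holds w.o.p., and hence at all patterns. ∎

**Proof of Property 3.2.** By Eq. 3, $V=\ell p(1-p)/(p+\gamma)$. So $4V>1$ is equivalent to

$$
4\ell p^2-(4\ell-1)p+\gamma<0.
$$

The number $\gamma=\sum_{i\ge1}\lambda^i\ell!/(\ell+i)!$ increases with $\lambda$ and decreases with $\ell$. For $\lambda<2$ and $\ell\ge2$,

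$$
\gamma<\frac{e^2-5}2<\frac{49}{32}\le\frac{(4\ell-1)^2}{16\ell}.
$$

The quadratic therefore has two distinct roots in $(0,1)$. At a root we have $4V=1$, so $\alpha=4\ell(1-p)^2$, which gives the values $\alpha_\pm$. Since $\alpha$ decreases strictly in $p$, the inequality $4V>1$ holds exactly for $\alpha\in(\alpha_-,\alpha_+)$. By Property 3.1, the Jacobian at every pattern then has an eigenvalue outside the unit disk, and every pattern is unstable. ∎
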